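# Beyond homogenization: sharp escape barriers for Entropy-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two forms of Entropy-SGD and the distributed algorithm Elastic-SGD are regarded as equivalent, since each reduces to gradient descent on the local entropy. We ask how much of this equivalence survives over the exponentially long times needed to pass between minima. For a well of depth $h$ in the local entropy, the escape exponent of Entropy-SGD lies in $[h/(1+\kappa),h)$, and that of its second form is at least $h/\kappa$. Here $\kappa$ is an explicit function of the smoothing parameter and the Hessian bounds of the loss. The constants are sharp and depend on neither the dimension nor the temperature. We compute the leading correction to $h$, which favors wide valleys even when the local entropy does not. Finally, we construct a loss with bounded Hessian and quadratic growth on which Elastic-SGD is positive recurrent, while Entropy-SGD leaves the global minimum and diverges to infinity.

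**Keywords:** local entropy, Entropy-SGD, Elastic-SGD, metastability, Hamilton-Jacobi equations, homogenization, optimal control, ratchets

## 1. Introduction

### 1.1 Overview of the main results

Several algorithms for training neural networks replace a loss $f:\mathbb R^n\to\mathbb R$ by its local entropy (Baldassi et al., 2015; Chaudhari et al., 2016),

$$F(x)=-\frac1\beta\log\int\Big(\frac{\beta}{2\pi\gamma}\Big)^{n/2}\exp\Big(-\beta f(y)-\frac{\beta}{2\gamma}|x-y|^2\Big)\,dy .\tag{1}$$

Chaudhari, Oberman, Osher, Soatto and Carlier (2017) identify $F$ with the solution at time $\gamma$ of a viscous Hamilton-Jacobi equation. From two formulas for $\nabla F$ they obtain two systems:

$$dx=\frac{y-x}{\gamma}\,ds,\qquad dy=-\frac1\epsilon\Big[\nabla f(y)+\frac{y-x}\gamma\Big]ds+\sqrt{\frac2{\epsilon\beta}}\,dW,\tag{Entropy-SGD}$$

$$dx=-\nabla f(x-y)\,ds,\qquad dy=-\frac1\epsilon\Big[\frac y\gamma-\nabla f(x-y)\Big]ds+\sqrt{\frac2{\epsilon\beta}}\,dW.\tag{Entropy-SGD-2}$$

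We have normalized the noise as in Bardi and Kouhkouh (2024). Both systems converge to $\dot x=-\nabla F(x)$ as $\epsilon\to0$. By exchanging the time average for an average over workers, Chaudhari et al. (2017) also identify Elastic-SGD (Zhang et al., 2015) with this descent.

The limiting flow stays in the first well that it enters. The algorithms do not, and their long-run preference among minima is decided by their rare transitions. This raises our question: **are the barriers that these algorithms must cross the barriers of the local entropy?**

We work in the regime where the inner dynamics is uniformly convex. Thus $\nabla f$ is Lipschitz and, for some $\ell,L>0$,

$$-\ell I\le\nabla^2f\le LI\quad\text{a.e.},\qquad \gamma\ell<1.\tag{A}$$

Set

$$k_+=\frac{\gamma L}{1+\gamma L},\qquad k_-=\frac{\gamma\ell}{1-\gamma\ell},\qquad \kappa=k_+k_- .$$

Consider a well of $F$ with depth $h$, and write the escape time as $\exp(\beta V/\epsilon)$; see Definition 2. The main result, Theorem 11, is

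$$\frac{h}{1+\kappa}\le V<h\quad\text{for (Entropy-SGD)},\qquad\quad V\ge\frac h\kappa\quad\text{for (Entropy-SGD-2)}.$$

When $\ell=L$, the first bound reads $(1-\gamma^2L^2)h\le V<h$. Theorem 12 shows that both lower bounds are optimal for every $n,\beta,\gamma,\ell,L$. For comparison, Elastic-SGD with $1/\epsilon$ workers, started in equilibrium inside the well, has exponent at least $h$.

The escape problem is governed by an effective Hamiltonian, which is the principal eigenvalue of an operator on $\mathbb R^n$ and has no closed form. The main step, in Sec. 3, bounds this eigenvalue by a single evaluation of $\nabla F$ at a shifted point, with no error term in $n$ or $\beta$. Running the non-viscous Hamilton-Jacobi equation from $F$ then produces a subsolution. Sec. 4 converts subsolutions and controls into estimates of the escape time.

In Sec. 6 we find the deficit of Entropy-SGD for small $\gamma$:

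$$V=h-\gamma^2\int_{\mathbb R}|\nabla^2f\,\nabla f|^2(z(t))\,dt+o(\gamma^2),$$

where $z$ is the gradient trajectory from the saddle to the minimum. Sharp valleys lose more of their depth than wide ones. Unlike the flatness bias of $F$, this effect persists as $\beta\to\infty$.

The deficits can accumulate from well to well. In Sec. 7 we construct a loss with quadratic growth on which Entropy-SGD, started at the global minimum, satisfies $f(x(s))\to\infty$ with probability at least $1-e^{-c/\epsilon}$.

## 2. Background

### 2.1 Local entropy

Assumption (A) is in force throughout. We write

$$\mu=1-\gamma\ell,\qquad \nu=(\gamma\beta)^{-1},\qquad\lambda=\beta/\epsilon .$$

Let $\rho_x$ be the probability measure proportional to the integrand in (1). Let $F_\infty(x)=\min_y\{f(y)+|x-y|^2/2\gamma\}$ be the Hopf-Lax solution. The following facts are standard.

**Lemma 1.** *The function $F$ is smooth, $\nabla F(x)=\int\nabla f\,d\rho_x$, and*

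$$\Big(\int (I+\gamma\nabla^2f)\,d\rho_x\Big)^{-1}\le I-\gamma\nabla^2F(x)\le\int(I+\gamma\nabla^2f)^{-1}d\rho_x.\tag{2}$$

*In particular $-k_-I\le\gamma\nabla^2F\le k_+I$. With $C=C(n,\ell,L,\mu)$,*

$$|F-F_\infty|\le C\gamma/\beta,\qquad|\nabla F-\nabla F_\infty|\le C\sqrt{\gamma/\beta}.\tag{3}$$

*If $f\in C^2$, then $F\to f$ in $C^2_{\rm loc}$ as $\gamma\to0$, uniformly for $\beta$ bounded away from zero.*

*Proof.* Differentiating (1) gives the gradient and the identity $I-\gamma\nabla^2F=\beta\gamma^{-1}\mathrm{Cov}(\rho_x)$. Then (2) consists of the Cramér-Rao inequality and the inequality of Brascamp and Lieb (1976). The mode $y^*$ of $\rho_x$ satisfies $\nabla F_\infty(x)=\nabla f(y^*)$, and integration by parts gives $\int|y-y^*|^2d\rho_x\le n\gamma/(\mu\beta)$. This proves the second bound in (3). The first follows by comparing the integrand with Gaussians centered at $y^*$. The last claim follows from (2), (3) and the concentration of $\rho_x$. ∎

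### 2.2 A common form for the two systems

Put $\theta=1$ and $v=(y-x)/\gamma$ in (Entropy-SGD). Put $\theta=0$ and $v=-y/\gamma$ in (Entropy-SGD-2). Both become

$$dx=b(x,v)\,ds,\qquad \epsilon\gamma\,dv=-\big[G(x,v)+\theta\epsilon v\big]ds+\sqrt{2/\lambda}\,dW,\tag{4}$$

where

$$G(x,v)=v+\nabla f(x+\gamma v),\qquad b(x,v)=\theta\, G(x,v)-\nabla f(x+\gamma v).$$

For fixed $x$ and a constant force $a\in\mathbb R^n$, the frozen fast dynamics is

$$dv=\big(a-G(x,v)\big)dt+\sqrt{2\nu}\,dW.\tag{5}$$

Since $G$ is $\mu$-strongly monotone in $v$, two solutions with the same noise approach each other at rate $\mu$. In equilibrium, $x+\gamma v$ has law $\rho_{x+\gamma a}$. Hence

$$\mathbb E\,G=a,\qquad \mathbb E\,b=\theta a-\nabla F(x+\gamma a).\tag{6}$$

### 2.3 Metastability

When discussing wells we assume the following.

**(M)** *$F$ tends to infinity at infinity. It has finitely many critical points, all nondegenerate, and at least two local minima.*

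Fix a local minimum $x_*$. Its *depth* $h$ is the least number for which the component of $\{F\le F(x_*)+h\}$ through $x_*$ contains another local minimum. Its *well* $\Omega$ is the component of $\{F<F(x_*)+h\}$ through $x_*$. Its *width* $\Lambda$ is the supremum of the lengths of gradient descent trajectories starting in $\Omega$.

We use three elementary facts about Morse functions. The width is finite. Almost every point flows to a local minimum. The closure $\overline\Omega$ meets the closure of another component of $\{F<F(x_*)+h\}$ at a critical point.

**Definition 2.** Let $\mathcal T$ be the union of open balls, of a sufficiently small fixed radius, around the other local minima. Start (4) at $(x_*,0)$, and let $\tau$ be the hitting time of $\mathcal T$ by $x(s)$. The lower and upper *escape exponents* are

$$\underline V=\sup\{u:\mathbb P(\tau\le e^{\lambda u})\to0\},\qquad \overline V=\inf\{u:\mathbb P(\tau\le e^{\lambda u})\to1\}.$$

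The limits are taken as $\epsilon\to0$ with $\beta$ and $\gamma$ fixed.

For the Langevin equation $dX=-\nabla F\,ds+\sqrt{2/\lambda}\,dW$, the corresponding exponents both equal $h$ (Freidlin and Wentzell, 2012).

### 2.4 Elastic-SGD

Take $n_p=1/\epsilon$ workers with mean $\bar y$, evolving by

$$dy_i=-\big[\nabla f(y_i)+\gamma^{-1}(y_i-\bar y)\big]ds+\sqrt{2/\beta}\,dW_i.$$

This choice of $n_p$ matches the gradient evaluations of (4) per unit time. The system is reversible, with a Gibbs equilibrium. Let $\tilde x=\bar y+\sqrt{\gamma/\lambda}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Since

$$\textstyle\sum_i|y_i-x|^2=\sum_i|y_i-\bar y|^2+n_p|x-\bar y|^2,$$

the equilibrium density of $\tilde x$ is proportional to $e^{-\lambda F}$. Given $\tilde x$, the workers are independent with law $\rho_{\tilde x}$. This is the replica identity of Baldassi et al. (2016). It has the following standard consequence.

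**Lemma 3.** *Assume (M), and let $F$ grow at least linearly. Start Elastic-SGD in equilibrium, conditioned on $\bar y$ lying in a small ball around $x_*$. For $0<u<h$, the probability that $\bar y$ reaches $\mathcal T$ before time $e^{\lambda u}$ tends to zero.*

*Proof.* Normalize $\min F=0$ and fix a small $\delta>0$. For large $n_p$, the conditioning event has probability at least $e^{-\lambda(F(x_*)+\delta)}$. Observe the stationary process on a time grid of mesh $e^{-\lambda\delta}$. At each grid time, the event $F(\tilde x)\ge F(x_*)+h-\delta$ has probability at most $e^{-\lambda(F(x_*)+h-2\delta)}$.

Every moment of the drift of $\bar y$ is bounded uniformly in $n_p$. The probability of moving a fixed distance within one grid interval is therefore smaller than any exponential in $\lambda$. By a union bound, $\tilde x$ reaches $\partial\Omega$ before $e^{\lambda u}$ with conditional probability at most $2e^{-\lambda(h-u-4\delta)}+o(1)$. Finally, $\tilde x-\bar y$ is constant in time and tends to zero. ∎

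### 2.5 Two-scale systems and ratchets

Bardi and Kouhkouh (2024) prove the homogenization of (Entropy-SGD) on bounded time intervals and extend it to controlled systems. Kantas et al. (2019) combine it with interacting workers. If the slow variable receives noise of fixed strength, one obtains temperature-accelerated molecular dynamics. On a compact state space, Stoltz and Vanden-Eijnden (2018) show that its long-time behavior agrees with the homogenized one. Leclerc and Monmarché (2026) study a mean-field version. In our setting the slow variable has no noise of its own, so transitions are caused by the fluctuations that averaging discards.

The general theory of such fluctuations expresses the action through a principal eigenvalue (Freidlin and Wentzell, 2012; Feng and Kurtz, 2006; Bouchet et al., 2016). The methods of Sec. 3.1 and Sec. 4 come from that theory. We give proofs because our slow drift is unbounded in the fast variable, and because Sec. 7 needs uniformity in $\beta$. To our knowledge, the resulting barrier has not previously been compared with that of $F$. For ordinary SGD, quasipotentials have been used to study the effect of the noise covariance (Hu et al., 2019). Here the injected noise is constant and isotropic.

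The closest antecedents of Secs. 6 and 7 are in physics. For a particle in one dimension driven by weakly colored Gaussian noise, formal expansions correct the activation energy by a multiple of $\int f'(f'')^2dx$ (Bray and McKane, 1989; Millonas and Dykman, 1994). An asymmetric periodic potential then acts as a ratchet (Magnasco, 1993; Millonas and Dykman, 1994). We find the same integral and use the same mechanism. In (4), however, the force on $x$ is in general neither Gaussian nor independent of $x$.

## 3. PDE interpretation of the escape problem

### 3.1 The effective Hamiltonian

In Secs. 3.1 and 3.2, the point $x$ is frozen, and derivatives of $\phi$ are taken in $v$.

**Lemma 4.** *For all $x,p\in\mathbb R^n$ there are a number $H(x,p)$ and a function $\phi\in C^2(\mathbb R^n)$ with*

$$\nu\Delta\phi-G\cdot\nabla\phi+|\nabla\phi|^2+p\cdot b=H(x,p),\qquad|\nabla\phi|\le\mu^{-1}\mathrm{Lip}_v(b)\,|p|.\tag{Cell}$$

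*The function $H$ is convex in $p$, vanishes at $p=0$, and satisfies*

$$H(x,p)\le\sup_a\Big\{\theta p\cdot a-\tfrac14|a|^2-p\cdot\nabla F_\infty(x+\gamma a)\Big\}+\frac{n(1+\gamma L)}{2\gamma\beta}.\tag{7}$$

*Proof.* The substitution $\psi=e^{\phi/\nu}$ turns the equation into $\mathcal A\psi=H\psi$, where $\mathcal A=\nu^2\Delta-\nu G\cdot\nabla+p\cdot b$. Write $G=\nabla_vU$. On $L^2(e^{-U/\nu}dv)$, the operator $\mathcal A$ is unitarily equivalent to the Schrödinger operator

$$\nu^2\Delta+p\cdot b-\tfrac14|G|^2+\tfrac\nu2\operatorname{div}_vG .$$

Its potential tends to $-\infty$, so its spectrum is discrete. Let $H$ be the top eigenvalue. It is simple, with a positive eigenfunction $\psi$, which is $C^2$ because $\mathcal A$ has Lipschitz coefficients. For $p=0$ we have $\psi=1$ and $H=0$.

The Rayleigh quotient shows that $H$ is convex in $p$ and is at most the supremum of the potential. With $a=G(x,v)$ we have $\nabla f(x+\gamma v)=\nabla F_\infty(x+\gamma a)$. This gives (7).

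By the Feynman-Kac formula, $\psi_t=e^{t\mathcal A/\nu}1$ equals $\mathbb E\exp(\nu^{-1}\int_0^tp\cdot b)$ along (5) with $a=0$. By contraction, $\nu\log\psi_t$ has Lipschitz constant at most $\mu^{-1}\mathrm{Lip}_v(b)|p|$. Since $e^{-tH/\nu}\psi_t$ converges in $L^2$ to a positive multiple of $\psi$, the same bound holds for $\phi$. ∎

### 3.2 A dimension-free bound

The error in (7) is of order $n/(\gamma\beta)$. The next estimate has no such term.

**Theorem 5.** *For all $x,p\in\mathbb R^n$ and all $\beta>0$,*

$$H(x,p)\le(\theta^2+\kappa)\,|p|^2-p\cdot\nabla F\big(x+\gamma(2\theta-k_++k_-)\,p\big).\tag{8}$$

*Proof.* 1. *A stationary coupling.* Let $v(t)$, $t\in\mathbb R$, be the stationary solution of

$$dv=(2\nabla\phi(v)-G(x,v))\,dt+\sqrt{2\nu}\,dW.$$

Its density is proportional to $e^{(2\phi-U)/\nu}$ and has Gaussian tails. The drift of $\phi(v(t))$ has mean zero, so (Cell) gives

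$$H(x,p)=\mathbb E\big[p\cdot b(x,v)-|\nabla\phi(v)|^2\big].$$

Fix $a\in\mathbb R^n$. Let $v'$ solve (5) with the same noise, started at time $-\infty$. It exists by contraction, and $(v,v')$ is jointly stationary. Put

$$D=v-v',\qquad N=\nabla f(x+\gamma v)-\nabla f(x+\gamma v'),\qquad\Gamma=D+N,\qquad B=2\nabla\phi(v)-a.$$

The noise cancels, and $\dot D=B-\Gamma$. Stationarity of $\mathbb ED$ and $\mathbb E|D|^2$ gives

$$\mathbb E\,\Gamma=\mathbb E\,B,\qquad\mathbb E[D\cdot\Gamma]=\mathbb E[D\cdot B].\tag{9}$$

Write $\|\cdot\|$ for the norm of $L^2(\mathbb P;\mathbb R^n)$. Since $b(x,v)-b(x,v')=\theta\Gamma-N$, applying (6) to $v'$ yields

$$H(x,p)=\theta p\cdot a-\tfrac14|a|^2-p\cdot\nabla F(x+\gamma a)+\big(\theta p-\tfrac a2\big)\cdot\mathbb EB-p\cdot\mathbb EN-\tfrac14\|B\|^2.\tag{10}$$

2. *A projection.* By (A), $N=\gamma QD$ for a symmetric matrix $Q$ with spectrum in $[-\ell,L]$. For smooth $f$, this is the Hessian averaged along a segment. The general case follows by mollification. Thus $N=\gamma Q(I+\gamma Q)^{-1}\Gamma$, and this last matrix has spectrum in $[-k_-,k_+]$.

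Let $k_0=(k_+-k_-)/2$ and $k_1=(k_++k_-)/2$. It follows that

$$Y:=N-k_0\Gamma=(1-k_0)\Gamma-D\qquad\text{satisfies}\qquad\|Y\|\le k_1\|\Gamma\|.$$

Let $\Pi$ be the orthogonal projection in $L^2(\mathbb P;\mathbb R^n)$ onto the span of $D$ and the constant vectors. Then (9) says that $\Pi\Gamma=\Pi B$. Also $(I-\Pi)Y=(1-k_0)(I-\Pi)\Gamma$. Therefore

$$|\mathbb EY|^2+(1-k_0)^2\|(I-\Pi)\Gamma\|^2\le\|Y\|^2\le k_1^2\|B\|^2+k_1^2\|(I-\Pi)\Gamma\|^2.$$

Since $k_+<1$, we have $1-k_0>k_1$, and the terms in $(I-\Pi)\Gamma$ can be dropped. Hence

$$|\mathbb EN-k_0\mathbb EB|\le k_1\|B\|.$$

3. *Choice of the force.* Take $a=2(\theta-k_0)p$. The first two terms of (10) sum to $(\theta^2-k_0^2)|p|^2$. The last three sum to

$$-p\cdot(\mathbb EN-k_0\mathbb EB)-\tfrac14\|B\|^2\le k_1|p|\,\|B\|-\tfrac14\|B\|^2\le k_1^2|p|^2.$$

Since $k_1^2-k_0^2=\kappa$, this proves (8). ∎

Encoding Hessian bounds as a quadratic constraint is a device from robust control; see Lessard et al. (2016). The projection is what lets it pass through the noise without loss.

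### 3.3 A subsolution from the non-viscous Hamilton-Jacobi equation

**Lemma 6.** *Assume (M), and let $0<c<c_*:=(\theta^2+\kappa)^{-1}$. There is a smooth function $S$, tending to infinity at infinity and with the same critical points as $F$, such that*

$$H(x,\nabla S)\le-(c^{-1}-c_*^{-1})\,|\nabla S|^2.$$

*Along every path from $x_*$ to $\mathcal T$, the maximum of $S$ is at least $S(x_*)+ch$.*

*Proof.* Let $t=c\gamma(2\theta-k_++k_-)$. The eigenvalues of $I-t\nabla^2F$ lie between $1-tk_+/\gamma$ and $1+tk_-/\gamma$. These two numbers are affine in $c$ and equal $1$ at $c=0$. At $c=c_*$ they equal $c_*(\theta-k_+)^2$ and $c_*(\theta+k_-)^2$, both positive. Hence

$$w\mapsto x=w-t\nabla F(w)$$

is a diffeomorphism, bi-Lipschitz uniformly in $c$, which fixes the critical points of $F$. Define

$$S(x)=c\Big(F(w)-\frac t2|\nabla F(w)|^2\Big).$$

Differentiating gives $p:=\nabla S(x)=c\nabla F(w)$. The shifted point in (8) is therefore $w$, and (8) becomes the claimed inequality.

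If $t\le0$, then $S(x)\ge cF(w)$. If $t>0$, then

$$S(x)=c\max_{w'}\Big\{F(w')-\frac{|w'-x|^2}{2t}\Big\}\ge cF(x).$$

Moreover $S(x_*)=cF(x_*)$. The remaining claims follow from (M) and the definition of $h$, applied to the path in $w$ or in $x$ respectively. ∎

For (Entropy-SGD) with small $\gamma$, the function $S/c$ is obtained from $f$ by running the viscous equation forward for time $\gamma$, and then the non-viscous equation backward for a time close to $2\gamma$. This resembles the regularization of Lasry and Lions (1986).

## 4. Stochastic control interpretation

Fix a compact set $K\subset\mathbb R^n$ and a number $M>1$. Let $\zeta$ be the exit time of (4) from

$$\mathcal K=\{(x,v):x\in K,\ \epsilon|v|^2\le M\}.$$

In Lemmas 7–9 the initial state lies in $\mathcal K$. Constants, and the meaning of "small $\epsilon$", depend on $f$ and $\beta$ only through $\ell$, $L$, a bound on $|\nabla f(0)|$ and a positive lower bound on $\beta$.

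### 4.1 Confinement

**Lemma 7.** *For each $u>0$ there is an $M$ such that, if $\epsilon$ is small and $\epsilon|v(0)|^2\le1$,*

$$\mathbb P\big(\zeta\le e^{\lambda u},\ \epsilon|v(\zeta)|^2=M\big)\le e^{-\lambda}.$$

*Proof.* Let $Z=e^{c\beta|v|^2}$ with $c=\gamma\mu/4$. For $x\in K$ we have $v\cdot G\ge\mu|v|^2-C|v|$. The drift of $Z$ is therefore at most

$$2c\lambda\gamma^{-1}\big(-\tfrac\mu2|v|^2+C|v|+n\nu\big)Z\le C\lambda e^{C\beta}\le e^\lambda.$$

The probability is at most $(e^{c\lambda}+e^{\lambda(u+1)})e^{-c\lambda M}$. Take $M$ large. ∎

**Lemma 8.** *Let $S$ be $C^{1,1}$ near $K$, and suppose that $H(x,\nabla S)\le-\eta<0$ on $K\cap\{S_0\le S\le S_1\}$. Let $\delta>0$. For small $\epsilon$, all $t>0$ and $S(x(0))\le S_0$,*

$$\mathbb P\big(S(x(s))\ge S_1\text{ for some }s\le t\wedge\zeta\big)\le(1+t)\,e^{-\lambda(S_1-S_0-\delta)}.$$

*Proof.* Fix a small $r>0$. Let $T_0=0$, and let $T_{j+1}$ be the first time after $T_j$ at which $x$ is at distance $r$ from $x(T_j)$.

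Consider a step that starts at a point $x_0$ with $S_0\le S(x_0)\le S_1$. Let $p$ be one of the $2n$ vectors $\nabla S(x_0)\pm\sqrt r\,e_i$. By Lemma 4, $H$ is uniformly locally Lipschitz in $p$, so $H(x_0,p)\le-\eta/2$. Let $\phi$ solve (Cell) at $(x_0,p)$. During the step and before $\zeta$, Itô's formula gives

$$d\big[p\cdot x+\epsilon\gamma\phi(v)\big]=\big[H(x_0,p)+O(r+\sqrt\epsilon)\big]ds+\sqrt{2/\lambda}\,\nabla\phi\cdot dW-|\nabla\phi|^2ds.$$

The bracket on the right is negative for small $r$ and $\epsilon$. The last two terms, integrated and multiplied by $\lambda$, form the logarithm of an exponential martingale. On $\mathcal K$, the oscillation of $\epsilon\gamma\phi$ is $O(\sqrt\epsilon)$. Thus the increment $\Delta x$, stopped at $t\wedge\zeta$, satisfies $\mathbb Ee^{\lambda p\cdot\Delta x}\le e^{C\lambda\sqrt\epsilon}$.

On a completed step $|\Delta x|=r$. For small $r$, Taylor's formula then gives

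$$S(x_0+\Delta x)-S(x_0)\le\max_p\,p\cdot\Delta x-r^{3/2}/\sqrt n+Cr^2\le\max_p\,p\cdot\Delta x-r^2.$$

Let $Z_j=e^{\lambda S(x(T_j))}\mathbf 1_{\{T_j\le t\wedge\zeta\}}$. For small $\epsilon$ we have $2ne^{-\lambda(r^2-C\sqrt\epsilon)}\le1$. Hence, as long as $S(x(T_j))\le S_1$,

$$\mathbb E[Z_{j+1}\mid\mathcal F_{T_j}]\le Z_j+e^{\lambda(S_0+Cr)}.$$

The last term accounts for steps that start below $S_0$.

Since $|b|\le C/\sqrt\epsilon$ on $\mathcal K$, at most $Ct/(r\sqrt\epsilon)$ steps are completed. If $S$ reaches $S_1$, then some $Z_j$ is at least $e^{\lambda(S_1-Cr)}$. Stopping at the first such $j$ bounds the probability by

$$\big(1+Ct/(r\sqrt\epsilon)\big)\,e^{-\lambda(S_1-S_0-2Cr)}.$$

Choose $r$ small, and then $\epsilon$ small. ∎

### 4.2 Steering

Formula (6) suggests the control problem

$$\dot X=\theta\alpha-\nabla F(X+\gamma\alpha),\qquad \mathcal C(\alpha)=\frac14\int_0^T|\alpha(s)|^2ds.\tag{Control}$$

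**Lemma 9.** *Let $\mathcal U$ be open and $u,r>0$. Suppose we are given finitely many Lipschitz controls of cost less than $u$. Suppose that, from each point of $K$, one of them steers (Control) to the center of a ball of radius $r$ contained in $\mathcal U$. Then there is $\delta>0$ such that, for small $\epsilon$, the process leaves $\mathcal K$ or visits $\{x\in\mathcal U,\ \epsilon|v|^2\le1\}$ before time $e^{\lambda u}$ with probability at least $1-\exp(-e^{\lambda\delta})$.*

By compactness and Gronwall's inequality, such a family exists whenever each point of $K$ can be steered into $\mathcal U$ at cost less than $u$.

*Proof.* Let $\alpha$, defined on $[0,T]$, be the control for the initial point, and let $X$ be its trajectory. Add $\alpha\,ds$ to the right side of the second equation in (4). We first show that the forced process follows $X$.

Let $\bar v$ solve

$$\epsilon\gamma\,d\bar v=(\alpha-G(X,\bar v))\,ds+\sqrt{2/\lambda}\,dW,$$

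started in the equilibrium of (5) for $(X(0),\alpha(0))$. This equation contracts at rate $\mu/(\epsilon\gamma)$, and $X,\alpha$ are Lipschitz. So the law of $\bar v(s)$ is within Wasserstein distance $C\epsilon$ of the equilibrium for $(X(s),\alpha(s))$. For the same reason, the covariance of $b(X,\bar v)$ at times $s$ and $s'$ is at most $Ce^{-\mu|s-s'|/(\epsilon\gamma)}$. With (6), these two facts give

$$\mathbb E\Big|\int_0^s\big(b(X,\bar v)-\dot X\big)\Big|\le C\sqrt\epsilon,\qquad s\le T.$$

Monotonicity of $G$ gives

$$\epsilon\gamma\,\tfrac d{ds}|v-\bar v|\le-\mu|v-\bar v|+C|x-X|+\epsilon|\bar v|.$$

Integrating, and using $\epsilon|v(0)|\le\sqrt{M\epsilon}$, we get $\int_0^s\mathbb E|v-\bar v|\le C\sqrt\epsilon+C\int_0^s\mathbb E|x-X|$. Gronwall's inequality now yields $\mathbb E|x(s)-X(s)|\le C\sqrt\epsilon$. The differential inequality then yields $\mathbb E|v(T)|\le C$. Thus the forced process is in the target set at time $T$ with probability at least $1/2$.

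The forcing is a deterministic shift of $W$. Under the forced law, its log-likelihood ratio is Gaussian, with mean $\lambda\mathcal C(\alpha)$ and variance $2\lambda\mathcal C(\alpha)$. So the unforced process succeeds with probability at least

$$\tfrac14e^{-\lambda\mathcal C(\alpha)-C\sqrt\lambda}\ge e^{-\lambda(u-2\delta)}$$

for some $\delta>0$, uniformly on $\mathcal K$. Each trial takes a bounded time, and the Markov property finishes the proof. ∎

### 4.3 A verification lemma

**Lemma 10.** *Assume (M).*

*(i) If a control $\alpha$ steers $x_*$ into $\mathcal T$, then $\overline V\le\mathcal C(\alpha)$.*

*(ii) Let $S\in C^2$ and $V>0$. Suppose that the component $\mathcal D$ of $\{S<S(x_*)+V\}$ through $x_*$ is bounded, misses $\mathcal T$, and contains finitely many critical points of $S$. If $H(x,\nabla S)\le-\eta|\nabla S|^2$ on $\mathcal D$ for some $\eta>0$, then $\underline V\ge V$.*

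*Proof.* At a critical point of $F$, the derivative of the drift of (Control) in $\alpha$ is $\theta I-\gamma\nabla^2F$. This is invertible, by $k_+<1$ if $\theta=1$ and by (M) if $\theta=0$. Short moves near a critical point therefore have small cost.

It follows that any point can be steered arbitrarily close to some local minimum at arbitrarily small cost. Indeed, follow the gradient flow toward a critical point. If that point is not a minimum, move to a nearby point below its level, and repeat.

(i) Let $u>\mathcal C(\alpha)$. Take $S$ from Lemma 6, a level $S_0$ above all its critical values, and $K=\{S\le S_0+u+1\}$. By Lemmas 7 and 8, $\mathbb P(\zeta\le e^{\lambda u})\to0$. The control $\alpha$ also works from a neighborhood of $x_*$, so every point of $K$ can be steered into $\mathcal T$ at cost less than $u$. Apply Lemma 9.

(ii) Normalize $S(x_*)=0$, take $K=\overline{\mathcal D}$, and let $0<u<V$. Choose $M$ by Lemma 7. For small $\delta$, choose disjoint closed intervals $[S_i,S_i']\subset(0,V)$, $i=1,\dots,m$, in increasing order. We require that they avoid the critical values of $S$ in $\mathcal D$ and have total length at least $V-\delta$. Their number $m$ can be taken independent of $\delta$.

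Cut time into windows of length $t_0=e^{\lambda\delta}$. Apply Lemma 9 with cost $\delta$ and $\mathcal U=\{S<S_1\}\cup\mathcal T$, noting that $K$ misses $\mathcal T$. With probability tending to one, each window completed before $e^{\lambda u}\wedge\zeta$ contains a visit to $\{S<S_1\}$.

On this event, reaching $\partial\mathcal D$ requires crossing all $m$ intervals within two consecutive windows. For a given pair of windows, Lemma 8 and the strong Markov property bound the probability of this by

$$\prod_{i=1}^m(1+2t_0)\,e^{-\lambda(S_i'-S_i-\delta)}\le3^me^{-\lambda(V-(2m+1)\delta)}.$$

There are at most $e^{\lambda u}$ pairs. For small $\delta$, the sum of these probabilities tends to zero. ∎

## 5. Comparison with the barrier of the local entropy

**Theorem 11.** *Assume (A) and (M), and let $x_*$ have depth $h$ and width $\Lambda$. For (Entropy-SGD),*

$$\underline V\ge\frac h{1+\kappa}\qquad\text{and}\qquad\overline V+\frac{\gamma^2}{\Lambda^4}\,\overline V^{\,3}\le h.$$

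*In particular $\overline V<h$. For (Entropy-SGD-2), $\underline V\ge h/\kappa$.*

*Proof.* Lemmas 6 and 10(ii) give $\underline V\ge ch$ for every $c<(\theta^2+\kappa)^{-1}$. This proves both lower bounds.

Now let $\theta=1$. Take a piecewise smooth path $z$ which equals $x_*$ for $s\le0$ and eventually follows the gradient flow to another local minimum. Put $e=\dot z+\nabla F(z)$, and let $\alpha$ be the convolution of $e$ with $\gamma^{-1}\exp(-s/\gamma)\mathbf 1_{s>0}$. Then $\alpha+\gamma\dot\alpha=e$. Hence $X=z-\gamma\alpha$ solves (Control), starts at $x_*$ and enters $\mathcal T$. With norms taken over $s\in\mathbb R$,

$$\|\alpha\|_2^2+\gamma^2\|\dot\alpha\|_2^2=\|e\|_2^2,\qquad\|\alpha\|_1\le\|e\|_1.\tag{11}$$

The bounds $\|\alpha\|_\infty^2\le\|\alpha\|_2\|\dot\alpha\|_2$ and $\|\alpha\|_2^2\le\|\alpha\|_1\|\alpha\|_\infty$ give Nash's inequality, $\|\alpha\|_2^6\le\|\alpha\|_1^4\|\dot\alpha\|_2^2$. So the cost $\mathcal C=\|\alpha\|_2^2/4$ satisfies

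$$\mathcal C+16\gamma^2\,\mathcal C^3/\|e\|_1^4\le\tfrac14\|e\|_2^2.$$

Let $\sigma$ be a critical point at which $\Omega$ touches another component of the same sublevel set. Choose $x_1\in\Omega$ and $x_2$ in the other component, both near $\sigma$ and both flowing to local minima. Let $z$ take a short step from $x_*$, climb to $x_1$ along the reversed gradient flow, take a short step to $x_2$, and descend.

On the climb $e=2\nabla F(z)=2\dot z$, and on the descent $e=0$. The two steps, made in unit time, contribute arbitrarily little. Thus $\frac14\|e\|_2^2\le h+o(1)$ and $\|e\|_1\le2\Lambda+o(1)$. Lemma 10(i) finishes the proof. ∎

Identity (11) explains the strict inequality. The Langevin equation pays the squared $L^2$ norm of the residual $e$, while Entropy-SGD pays at most a squared $H^{-1}$ norm.

The constant $1$ in $\overline V<h$ is optimal, as one sees by applying the lower bound to losses with very small Hessian. The other two constants are optimal as well.

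**Theorem 12.** *Fix $n,\beta,\gamma,\ell,L$ with $\gamma\ell<1$, and fix $\theta\in\{0,1\}$ and $\delta>0$. There is a loss satisfying (A) and (M), with a well for which*

$$\overline V\le(1+\delta)\,\frac h{\theta^2+\kappa}.$$

*Proof.* 1. *Reductions.* We may take $n=1$, and add a quadratic in the other coordinates. We may also take $\beta$ large, because of the following scaling:

$$\text{if }(x,v)\text{ solves (4) for }(f,\beta),\text{ then }(x,v)/R\text{ solves it for }\big(R^{-2}f(R\,\cdot),\,R^2\beta\big).\tag{12}$$

This preserves (A) and the ratio $\overline V/h$.

Any Lipschitz function $g$ with $-k_-\le\gamma g'\le k_+$ equals $F_\infty'$ for a loss satisfying (A). Indeed, $z\mapsto z-\gamma g(z)$ is bi-Lipschitz, and we may define $f'(z-\gamma g(z))=g(z)$.

2. *The loss.* Let

$$g(z)=\gamma^{-1}\min\{k_+z,\ k_-(1-z)\}\qquad\text{for }z\le Z,$$

where $Z$ is large, and continue $g$ with slope $k_+/\gamma$ beyond $Z$. By (2) and (3), $F'\to g$ uniformly as $\beta\to\infty$, and $F''\to g'$ near the three zeros of $g$. Hence (M) holds for large $\beta$. The depth of the minimum near $0$ tends to

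$$h_\infty=\int_0^1g=\frac\kappa{2\gamma(k_++k_-)}.$$

3. *The control.* Consider (Control) with $g$ in place of $F'$. For $0<X<1$, define two feedbacks:

$$\alpha_+=\frac{2k_+X}{\gamma(\theta-k_+)},\qquad\alpha_-=\frac{2k_-(1-X)}{\gamma(\theta+k_-)}.\tag{13}$$

Since $g(z)\le k_+z/\gamma$, the first gives $\dot X\ge k_+X/\gamma$. Since $g(z)\le k_-(1-z)/\gamma$ for $z\le Z$, the second gives $\dot X\ge k_-(1-X)/\gamma$. Their costs per unit length are at most $A_+X$ and $A_-(1-X)$, where

$$A_\pm=\frac{k_\pm}{\gamma(\theta\mp k_\pm)^2}.$$

Use the cheaper feedback at each point, together with short moves near $0$ and $1$. Up to an arbitrarily small error, the cost of crossing is at most

$$\int_0^1\min\{A_+X,A_-(1-X)\}\,dX=\frac1{2(A_+^{-1}+A_-^{-1})}=\frac{h_\infty}{\theta^2+\kappa}.$$

By (3) and Gronwall's inequality, the same control, as a function of time, crosses the maximum of $F$ when $\beta$ is large. Apply Lemma 10(i). ∎

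**Remark 13** (The convexity threshold). As $\gamma\ell\uparrow1$ we have $\kappa\to\infty$. By Theorem 12, no bound $\underline V\ge ch$ with $c>0$ holds over a class of losses with $\gamma\ell\ge1$. The threshold for convexity of the inner problem is thus exactly the threshold for a uniform comparison of barriers.

**Remark 14** (The two gradient formulas). The formulas for $\nabla F$ behind the two systems have the same mean and different fluctuations. If $\ell=L$ and $\gamma L=0.1$, Entropy-SGD has exponents between $0.99h$ and $h$. Those of Entropy-SGD-2 are at least $99h$.

## 6. Wide valleys and the second-order correction

In this section $\theta=1$. Let $f$ be smooth, with the Hessian bounds in (A). Suppose that $f$ itself satisfies (M), and that $|\nabla f|$ is bounded away from zero outside a compact set.

Let $x_*$ be a local minimum of $f$, with depth $h_0$ and well $\Omega$. Assume that $\overline\Omega$ contains just one other critical point $\sigma$. It is a saddle of index one. Let $z(t)$ be the gradient trajectory from $\sigma$ to $x_*$, and put

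$$\omega=|\nabla^2f\,\nabla f|^2,\qquad J=\int_{\mathbb R}\omega(z(t))\,dt=\int_{\mathbb R}|\ddot z|^2dt.$$

This configuration is stable under $C^2$-small perturbations of $f$. The two critical points and the connecting orbit move continuously, and the perturbed well lies in any prescribed neighborhood of $\overline\Omega$. By Lemma 1, for small $\gamma$ the function $F$ satisfies (M). It has a minimum $x_\gamma$ near $x_*$, with saddle $\sigma_\gamma$, orbit $z_\gamma$ and depth $h_\gamma$.

**Theorem 15.** *Let $\gamma\to0$, with $\beta=\beta(\gamma)$ bounded away from zero. The exponents $\underline V$ and $\overline V$ of (Entropy-SGD) at $x_\gamma$ both equal*

$$h_\gamma-\gamma^2J+o(\gamma^2).$$

*Proof.* 1. *Upper bound.* In the proof of Theorem 11, climb along longer and longer pieces of $z_\gamma$. After a time shift, $e$ converges in $L^2$ to $2\nabla F(z_\gamma(-s))$. Let $\alpha_\gamma$ be the corresponding control. By (11),

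$$\overline V\le h_\gamma-\tfrac14\gamma^2\|\dot\alpha_\gamma\|_2^2.$$

As $\gamma\to0$, $\alpha_\gamma(s)\to-2\dot z(-s)$ locally uniformly. By lower semicontinuity, $\liminf\|\dot\alpha_\gamma\|_2^2\ge4J$.

2. *A local form of Theorem 5.* Take $a=2p$ in (10). Monotonicity and (9) give $\|D\|\le\|B\|/\mu$. Since $N=\gamma QD$,

$$-p\cdot\mathbb EN-\tfrac14\|B\|^2\le\gamma^2\mu^{-2}\|Qp\|^2.$$

Here $Q$ is the average of $\nabla^2f$ between $x+\gamma v'$ and $x+\gamma v'+\gamma D$. The first point has law $\rho_{x+2\gamma p}$, and $\|D\|\le C|p|$ by the gradient bound in (Cell). So $Q\to\nabla^2f(x)$ in $L^2$. Uniformly for bounded $x$ and $p$, we obtain

$$H(x,p)\le|p|^2-p\cdot\nabla F(x+2\gamma p)+\gamma^2\big(|\nabla^2f(x)p|^2+o(1)|p|^2\big).\tag{14}$$

3. *A corrector.* Normalize $f(x_*)=0$. Put $A=1+\max(\ell,L)^2$, and fix a small $\eta>0$. We construct $\psi\in C_c^\infty$ with three properties:

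- $\psi-Af$ is constant near $x_*$ and constant near $\sigma$;
- $\nabla\psi\cdot\nabla f>\omega$ on $\overline\Omega\setminus\{x_*,\sigma\}$;
- $\psi(\sigma)-\psi(x_*)\le J+C\eta$.

Let $\chi\in C_c^\infty(0,h_0)$ take values in $[0,1]$ and equal $1$ on $[\eta,h_0-\eta]$. Let $\Phi_t$ be the gradient descent flow of $f$. The basin of $x_*$ contains $\overline\Omega\setminus\{\sigma\}$. On this basin, set

$$\psi_0(x)=\int_0^\infty(\chi(f)\,\omega)(\Phi_tx)\,dt,\qquad\Psi(x)=\int_{\mathbb R}(\chi(f)\,\omega)(\Phi_tx)\,dt.$$

The function $\psi_0$ is smooth, vanishes near $x_*$, and satisfies $\nabla\psi_0\cdot\nabla f=\chi(f)\omega$. The function $\Psi$ is smooth away from $x_*$ and constant along trajectories. Trajectories in the basin that start near $\sigma$ follow $z$, so $\Psi\le J+\eta$ near $\sigma$.

Choose three smooth functions of one variable. Let $\Xi(r)\ge r$, with $\Xi(r)=J+2\eta$ for $r\le J+\eta$. Let $\vartheta$ increase from $0$ to $1$, with $\vartheta'$ compactly supported in $(0,h_0)$. Let $\Theta(0)=0$ and $\Theta'=A(1-\chi)+\eta\chi$. Define

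$$\psi=\Theta(f)+\psi_0+\vartheta(f)\big(\Xi(\Psi)-\Psi\big).$$

Then $\nabla\psi\cdot\nabla f\ge\Theta'(f)|\nabla f|^2+\chi(f)\omega$, which exceeds $\omega$ wherever $\nabla f\neq0$. Near $x_*$ we have $\psi=Af$. Near $\sigma$ we have $\psi_0=\Psi$, so $\psi=\Theta(f)+J+2\eta$. This formula extends $\psi$ to a full neighborhood of $\sigma$. Cutting off away from $\overline\Omega$ completes the construction.

4. *Lower bound.* Put

$$\psi_\gamma=\psi+A(F-f),\qquad\tilde F=F-\gamma^2\psi_\gamma,\qquad S(x)=\max_w\Big\{\tilde F(w)-\frac{|w-x|^2}{4\gamma}\Big\}.$$

For small $\gamma$, $S$ is smooth, and $p=\nabla S(x)$ equals $\nabla\tilde F(w)$ with $w=x+2\gamma p$. By (14),

$$H(x,p)\le\gamma^2\big[-p\cdot\nabla\psi_\gamma(w)+|\nabla^2f(x)p|^2+o(1)|p|^2\big].$$

Near $x_*$ and $\sigma$ we have $\nabla\psi_\gamma(w)=Ap/(1-\gamma^2A)$, so the bracket is at most $-|p|^2/2$. On the rest of a fixed small neighborhood of $\overline\Omega$, it converges uniformly to $\omega-\nabla f\cdot\nabla\psi<0$. Hence $H(x,\nabla S)\le-c\gamma^2|\nabla S|^2$ on the whole neighborhood, for some $c>0$.

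The critical points of $\tilde F$ there are $x_\gamma$ and $\sigma_\gamma$. We have $S\ge\tilde F$, with equality at these points. So the component of $\{S<\tilde F(\sigma_\gamma)\}$ through $x_\gamma$ lies in the well of $\tilde F$, and hence in that neighborhood. Lemma 10(ii) gives

$$\underline V\ge\tilde F(\sigma_\gamma)-\tilde F(x_\gamma)\ge h_\gamma-\gamma^2\big(J+C\eta+o(1)\big).$$

Let $\eta\to0$. ∎

**Remark 16** (Two preferences for width). The function $F_\infty$ has the same critical points and critical values as $f$, so (3) gives $h_\gamma=h_0+O(\gamma/\beta)$. When $\beta\gamma\to\infty$, the exponent is therefore $h_0-\gamma^2J+o(\gamma^2)$. Stretching a valley by a factor $R$ leaves $h_0$ unchanged and divides $J$ by $R^4$. In this regime Entropy-SGD does stay exponentially longer in the wider valley. To leading order, the preference comes from the two-scale dynamics and not from $F$.

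## 7. Divergence on a loss with quadratic growth

By Theorem 12, a steep rise can be cheaper to climb than a gentle rise of smaller height. We use this to build a staircase on which the next step up is always cheaper than the last step down.

**Theorem 17.** *Let $\beta,\gamma,\ell,L>0$ with $\gamma\ell<1$. There are constants $c,C>0$ and a loss $f:\mathbb R\to\mathbb R$ with the following properties. It satisfies (A), obeys $f(x)\ge cx^2-C$, and has a unique global minimizer $x_0$. For all small $\epsilon$, (Entropy-SGD) started from $x=y=x_0$ satisfies*

$$\mathbb P\big(x(s)\to+\infty\text{ as }s\to\infty\big)\ge1-e^{-c/\epsilon}.$$

On this loss, the Langevin equation for $f$ and Elastic-SGD with any number of workers are positive recurrent. Both are non-explosive elliptic diffusions with finite Gibbs measures.

*Proof.* By (12), it suffices to treat large $\beta$. Decreasing $\ell$ or $L$, we may assume that $k_+=k_-=k<1$.

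1. *The loss.* Choose $R>1$ and $q<1$ with $q>R^2/(1+k^2)$. For small $d>0$, define

$$g(z)=\begin{cases}(k/\gamma)\min\{z-1,\ 1+d-z\},&1\le z\le1+d,\\ -\eta\,\min\{z-1-d,\ R-z\},&1+d\le z\le R.\end{cases}$$

The first triangle has area $h_1=kd^2/(4\gamma)$. Choose $\eta$ so that the second has area $qh_1$. Then $\eta\to0$ as $d\to0$. Fix $d$ so small that $\gamma\eta\le\min\{k,1/8\}$ and that there is a number $u$ with

$$\frac{h_1}{1+k^2}<u<\frac{qh_1}{R^2(1+\gamma\eta)^2}.\tag{15}$$

Extend $g$ by $g(Rz)=Rg(z)$ for $z\ge1$, and by $g(z)=\eta(z-1)$ for $z\le1$. Let $f$ be the loss with $F_\infty'=g$, as in Theorem 12. The local minima of $F_\infty$ are the points $R^m$, $m\ge0$, and

$$F_\infty(R^m)-F_\infty(1)=(1-q)\,h_1\,\frac{R^{2m}-1}{R^2-1}.$$

Since $f\ge F_\infty$, with equality at $1$, the loss grows quadratically and has the unique global minimizer $1$.

We study the process near $R^m$ after the rescaling (12) by $R^m$. This replaces $\beta$ by $R^{2m}\beta$, and $g$ by $g_m=R^{-m}g(R^m\,\cdot)$. On $[1,\infty)$ we have $g_m=g$.

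Put $\sigma=(1+d)/R$ and $\varrho(x)=\min\{x-\sigma,1-x\}$. On $[\sigma,1]$ we have $g_m=-\eta\varrho$ for $m\ge1$, and $g_0\le-\eta\varrho$. In both cases $g_m$ is $\eta$-Lipschitz on this interval. Note that $\int_\sigma^1\eta\varrho=qh_1/R^2$.

2. *Going back costs more than $u$.* By (15), we can choose $c_1<(1+\gamma\eta)^{-2}$ with $c_1qh_1/R^2>u$. Choose $j\ge1$ with $R^{2j}h_1/5>u$. Define a $C^{1,1}$ function $S$ by

$$S'=-c_1\eta\varrho\ \text{ on }[\sigma,1],\qquad S=0\ \text{ on }[1,R^j],\qquad S'=g/5\ \text{ on }[R^j,R^j(1+d)].$$

For $p=S'(x)$, the supremum in (7) equals

$$-p\,g_m(x)+\sup_a\Big\{pa-p\big(g_m(x+\gamma a)-g_m(x)\big)-\tfrac14a^2\Big\}.\tag{16}$$

On the right interval, this is at most $-5p^2+(1+k)^2p^2\le-p^2$.

On the left interval, $p\,g_m(x)\ge p^2/c_1$. If $\gamma|a|\le\varrho(x)$, the expression in braces is at most $(1+\gamma\eta)^2p^2$. If $\gamma|a|>\varrho(x)$, then $|p|\le\gamma\eta|a|\le|a|/8$, and it is at most $2|p||a|-a^2/4\le0$. So on both intervals, (16) is at most a negative multiple of $p^2$.

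Let $K=\{S\le u+3\delta\}$, with $\delta$ so small that $K$ lies inside $(\sigma,R^j(1+d))$. On $K\cap\{S\ge\delta\}$, $|S'|$ is bounded below. By (7), if $\beta$ is large, $H(x,S')$ is bounded above there by a negative constant independent of $m$. Lemma 8 now applies. From $\{S\le\delta\}$, the probability of reaching $\partial K$ by time $e^{\lambda u}\wedge\zeta$ is at most $2e^{-\lambda\delta}$.

3. *Going forward costs less than $u$.* Let $I$ be a small open interval around $1$ on which $S\le\delta$, and let $\mathcal U=\bigcup_{i=1}^jR^iI$. Consider (Control) with $g_m$ in place of $F'$. Every point of $K$ flows to one of $1,R,\dots,R^j$, after a small push to the right if it starts at a maximum.

From $1$, use the feedbacks (13), translated and scaled to $[1,1+d]$. The two bounds on $g$ needed there still hold at $z=X+\gamma\alpha$. Indeed, $z\ge1$ for both feedbacks, and $z\le1+d$ for the second because $2k/(1+k)<1$. So the maximum at $1+d$ is crossed at a cost arbitrarily close to $h_1/(1+k^2)<u$.

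Thus every point of $K$ can be steered into $\mathcal U$ at cost less than $u$. These controls evaluate $g_m$ only on $[\sigma,\infty)$, where there are just two cases, $m=0$ and $m\ge1$. By compactness and (3), one finite family of controls satisfies the hypothesis of Lemma 9 for all $m$ and all large $\beta$.

4. *Iteration.* Say that the process is *at stage $m$* if $x\in R^m\overline I$ and $\epsilon|v|^2\le R^{2m}$. It starts at stage $0$. Combine Steps 2 and 3 with Lemmas 7 and 9, whose constants are uniform in $m$. From stage $m$, the process reaches one of the stages $m+1,\dots,m+j$ while keeping $x\ge\sigma R^m$, except with probability at most $\exp(-c'R^{2m}/\epsilon)$.

These probabilities have sum at most $e^{-c/\epsilon}$. By the strong Markov property, outside an event of that probability every passage succeeds. Since (4) does not explode, $x(s)\to+\infty$ as $s\to\infty$. ∎

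## 8. Discussion

On bounded time intervals, homogenization describes both forms of Entropy-SGD by a single flow. On the time scale of transitions, this description is accurate for Entropy-SGD up to a factor $1+\kappa$ in the exponent, at every temperature and in every dimension. It is never exact. For Entropy-SGD-2, it underestimates the exponent by a factor of at least $1/\kappa$, which is of order $\gamma^{-2}$ for small $\gamma$.

Averaging in time and averaging over workers are therefore not interchangeable in the long run. Elastic-SGD has a Gibbs equilibrium governed by $F$. In Entropy-SGD, the fast variable is coupled to a heat bath and the slow variable only dissipates, so the system can do work against the loss. The same effect gives the preference for wide valleys in Theorem 15 and the divergence in Theorem 17.

Our results concern the continuous-time systems with fixed $\gamma$ and isotropic noise. We have not proved that $\underline V=\overline V$, and none of the statements requires it. Implementations also restart the inner loop, decrease $\gamma$ during training, and use mini-batch noise. We do not know the sharp constants in those settings.
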